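# An Arbitrarily Large Spectral Gap without Fast Convergence: Brownian Motion with Divergence Free Drift in Dimension $d\ge 40$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the torus of any dimension $d\ge40$ we construct smooth, time independent, divergence free drifts whose spectral gaps tend to infinity, while the observable $\cos 2\pi x_1$ keeps half of its $L^2$ norm for a fixed time. In these dimensions, the known equivalence between a diverging spectral gap and relaxation enhancement is therefore not uniform in the drift. For $3\le d<40$ we obtain a separation by a power.

## 1. Introduction

Let $b$ be a smooth vector field on $\mathbf T^d=\mathbb R^d/\mathbb Z^d$ with $\operatorname{div}b=0$. We call such a field a *drift*. The diffusion

$$dX(t)=b(X(t))\,dt+dB(t) \tag{1.1}$$

preserves Lebesgue measure for every drift, so $b$ can be chosen to speed up the convergence to equilibrium. This is a basic model of nonreversible Monte Carlo sampling.

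Write $L_b=\frac12\Delta+b\cdot\nabla$ and $T^b_t=e^{tL_b}$. Let $\Pi f$ be the mean of $f$, let $L^2_0$ be the space of functions with mean zero, and let $\|\cdot\|$ be the $L^2$ norm. The usual measures of speed are the spectral gap and the relaxation time,

$$\rho(b)=\inf\{-\operatorname{Re}z:\ z\in\operatorname{spec}(L_b|_{L^2_0})\},\qquad t_{\rm rel}(b)=\inf\{t:\ \|T^b_t-\Pi\|\le 1/e\}.$$

We always have $\rho(b)\ge1/t_{\rm rel}(b)$.

Sheu [S] and Franke, Hwang, Pai and Sheu [FHPS] determined the gap at large amplitude:

$$\lim_{c\to\infty}\rho(cb)=\inf\Big\{\tfrac12\|\nabla\psi\|^2:\ \psi\in H^1\cap L^2_0,\ \|\psi\|=1,\ b\cdot\nabla\psi=i\mu\psi\text{ for some real }\mu\Big\}. \tag{1.2}$$

Constantin, Kiselev, Ryzhik and Zlatoš [CKRZ] proved that $t_{\rm rel}(cb)\to0$ exactly when no such $\psi$ exists. Hence, for each fixed drift,

$$\rho(cb)\to\infty\iff t_{\rm rel}(cb)\to0. \tag{1.3}$$

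One of the closing problems of [S] is to estimate the constant in

$$\|T_t^b-\Pi\|\le Ke^{-\rho(b)t} \tag{1.4}$$

along the family $cb$, and so to recover the theorem of [CKRZ] from (1.2). The resolvents of all the operators $L_b$ form a precompact set. One may therefore hope that (1.3) holds along every sequence of drifts, so that the gap alone controls relaxation.

We show that this is false in high dimension. Throughout, $g(x)=\cos2\pi x_1$.

**Theorem 1.1.** *There is an absolute constant $\tau>0$ with the following property. For every $d\ge40$ and every $R>0$ there is a smooth divergence free $b$ on $\mathbf T^d$ such that*

$$\rho(b)\ge R,\qquad \|T^b_\tau g\|\ge\tfrac12\|g\|,\qquad \int_0^\infty\langle T_t^bg,g\rangle\,dt\ge\tau^2 .$$

In particular $t_{\rm rel}(b)\ge\tau$. The last integral is half the asymptotic variance of the time averages of $g$, so this variance also stays bounded below.

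Evaluating at $t=\tau$ gives a lower bound for the constant in (1.4), even if the rate is weakened.

**Corollary 1.2.** *Let $d\ge40$ and $0<\theta\le1$. Suppose that a function $K$ satisfies $\|T^b_t-\Pi\|\le K(\rho(b))e^{-\theta\rho(b)t}$ for all drifts on $\mathbf T^d$ and all $t\ge0$. Then $K(\rho)\ge\frac12e^{\theta\tau\rho}$ along a sequence $\rho\to\infty$.*

In these dimensions, a proof of (1.3) through (1.4) must therefore use more about the drift than its gap. We do not exclude constants that depend on $b$ in other ways.

In lower dimensions our method gives a weaker statement.

**Theorem 1.3.** *Let $3\le d<40$. For every large $R$ there is a drift on $\mathbf T^d$ with $\rho(b)\ge R$ and $t_{\rm rel}(b)\ge\frac1{80}R^{-(4/5)^{d-1}}$.*

We now compare these statements with earlier work.

**Relaxation times.** Wei [W] bounds $T_t^b$ by means of the resolvent on the imaginary axis and reproves the criterion of [CKRZ]. Time averages are governed by the singular value gap [Ch, EL], and Sznitman and Widmayer [SW] found the corresponding criterion for a large drift. These results use resolvent norms. Theorem 1.1 shows that eigenvalues cannot replace them uniformly in the drift. For Gaussian targets and optimal linear drifts, the constant in (1.4) is estimated in [LNP]. Rowan [R] constructs time dependent drifts for which particular solutions decay superexponentially.

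**Finite chains.** The closest examples that we know are those of Mehta and Schulman [MS]. They give doubly stochastic $n\times n$ matrices with all nontrivial eigenvalues zero and edge expansion at most $n^{-1/2}$. There the state space grows and every transition can be prescribed. In (1.1) the torus is fixed, and the Brownian motion acts at every scale.

**Our approach.** We first allow jumps. By adding one circle variable, which serves as a clock, we raise a gap $\rho$ to $\rho^{5/4}$ while hardly changing the evolution of $g$. The clock is modelled on the winning streak chain [LPW].

Each repetition needs a new circle. The main point is that arbitrarily many of these circles fit, approximately, into $\mathbf T^{40}$. For this we project cubes radially onto their boundaries, as in the deformation theorem of Federer and Fleming. This step was suggested by the Sobolev homeomorphisms with derivatives of low rank in [LM, FMO].

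Finally, we replace the jumps by fast flow in thin pipes. Nonlocal limits of this kind are known for symmetric diffusions [CS], and nonlocal effects of divergence free drifts appear in [Br]. We prove the version that we need.

## 2. Resolvent

The letter $C$ denotes absolute constants, and "large" means larger than an absolute constant.

A *space* is a probability space $(X,m)$ with a symmetric Dirichlet form $\mathcal E(f)=\int\Gamma(f)\,dm$. We require $\mathcal E(1)=0$ and the chain rule $\Gamma(\phi(f))=\phi'(f)^2\Gamma(f)$ for real $f$ and Lipschitz $\phi\in C^1$. The nonnegative self-adjoint operator of $\mathcal E$ is denoted by $A$ or $A_X$.

The torus $\mathbf T^d$ carries the form $\int|\nabla f|^2$. The space $\mathbf T_D$ is the unit circle with the form $D\int|f'|^2$. Products carry the sum of the forms.

We write $X\preceq Y$ if there is a measure preserving map $\Phi:Y\to X$ such that

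$$f\circ\Phi\in D(\mathcal E_Y),\qquad \mathcal E_Y(f\circ\Phi)\le\mathcal E_X(f)\qquad\text{for all } f\in D(\mathcal E_X).$$

This relation is transitive, and it is preserved by taking the product with a circle.

A *generator of rate $q$* on $X$ is an operator

$$L=-A+q(P-I),$$

where $P$ is doubly stochastic: it preserves positivity and $P1=P^*1=1$. It is then also a generator of any larger rate. Its semigroup contracts every $L^p$. We define $\operatorname{gap}L$ in the same way as $\rho(b)$.

Suppose $X\preceq\mathbf T^{40}$ and $D\ge1$. The min-max principle gives

$$\operatorname{tr}e^{-tA}\le Ct^{-21}\quad(0<t\le1)\qquad\text{on $X$ and on }X\times\mathbf T_D. \tag{2.1}$$

Also, $X$ inherits the Nash inequality $\|f\|^{2+1/10}\le C(\mathcal E(f)+\|f\|^2)\|f\|_1^{1/10}$. Every generator on $X$ satisfies $-\operatorname{Re}\langle L^*f,f\rangle\ge\mathcal E(f)$. Nash's argument and duality give $\|e^{tL}\|_{2\to\infty}\le C(1+t^{-10})$. Hence, whatever the rate,

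$$\|(1-L)^{-11}\|_{2\to\infty}\le C\qquad\text{on }X. \tag{2.2}$$

Each space below carries a copy of $g$, which is a real function with mean zero, $|g|\le1$ and $\|g\|^2=\frac12$. On $X\times\mathbf T_D$ the copy is $g\otimes1$. We fix $\lambda\ge4$ and follow the quantity

$$F(L)=2\langle\lambda(\lambda-L)^{-1}g,g\rangle .$$

A matrix calculation explains the construction. Suppose $L$ is triangular on $L^2_0$ and has gap $\rho$. If $\sigma$ is somewhat larger than $1/\rho$, then $e^{\sigma L}$ has a very small diagonal. Delete the diagonal and call the result $Z$. Take an independent process with generator $G_0+p\Theta_1$, where $p\Theta_1$ describes some of its jumps, the ticks. Applying $Z$ at each tick gives

$$L^+=L\otimes I+I\otimes G_0+p\,Z\otimes\Theta_1. \tag{2.3}$$

On $L^2_0\otimes L^2$ the last term is strictly triangular, so the eigenvalues there are those of the process killed at the first tick. Yet a tick only advances the original process by about the time $\sigma$.

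We use four propositions.

**Proposition 2.1.** *Let $\rho$ be large, $X\preceq\mathbf T^{40}$ and $1\le D\le\rho^{1/5}$. Let $L$ be a generator of rate $3\rho$ on $X$ with $\operatorname{gap}L\ge\rho$. Then there is a generator $L^+$ of rate $3\rho+2\rho^{5/4}$ on $X\times\mathbf T_D$ such that*

$$\operatorname{gap}L^+\ge\rho^{5/4},\qquad|F(L^+)-F(L)|\le\rho^{-1/200}.$$

We say that $X'$ *approximates $Y$ within $\epsilon$* if there is a measure preserving map $Y\to X'$ whose composition operator $\iota:L^2(X')\to L^2(Y)$ satisfies $\iota g=g$ and

$$\|\iota(1+A_{X'})^{-1}\iota^*-(1+A_Y)^{-1}\|\le\epsilon .$$

**Proposition 2.2.** *Let $q\ge\lambda$ be large, $X,X'\preceq\mathbf T^{40}$ and $D\ge1$. Suppose $X'$ approximates $X\times\mathbf T_D$ within $q^{-54}$. For every generator $L$ of rate $q$ on $X\times\mathbf T_D$ there is a generator $L''$ of rate $q+1$ on $X'$ such that*

$$\operatorname{gap}L''\ge\min(\operatorname{gap}L,q),\qquad|F(L'')-F(L)|\le2/q.$$

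**Proposition 2.3.** *Let $\rho_0$ be large and $\rho_i=\rho_{i-1}^{5/4}$. For every $n$ there are spaces $X_0,\dots,X_n\preceq\mathbf T^{40}$ and numbers $1\le D_i\le\rho_{i-1}^{1/5}$ such that $X_i$ approximates $X_{i-1}\times\mathbf T_{D_i}$ within $\rho_i^{-60}$ for $1\le i\le n$. On each $X_i$ we have $Ag=4\pi^2g$ and $g\circ\Phi=\cos2\pi x_1$.*

**Proposition 2.4.** *Let $d\ge3$ and $X\preceq\mathbf T^d$, with $g\circ\Phi=\cos2\pi x_1$. For every generator $L$ on $X$ there are drifts $b_k$ on $\mathbf T^d$ such that $\liminf\rho(b_k)\ge\operatorname{gap}L$ and $F(L_{b_k})\to F(L)$.*

**Proof of Theorem 1.1.** Fix a large $\rho_0$, and put $\lambda=10\rho_0$ and $\tau=1/(4\lambda)$. Choose $n$ with $\rho_n>R$ and take the spaces of Proposition 2.3.

On $X_0$ let $L_0=-A+\rho_0(\Pi-I)$. Its gap is at least $\rho_0$, and

$$F(L_0)=\frac{\lambda}{\lambda+\rho_0+4\pi^2}\ge0.9 .$$

Suppose $L_{i-1}$ is a generator on $X_{i-1}$ with rate $3\rho_{i-1}$ and gap at least $\rho_{i-1}$. Apply Proposition 2.1, and then Proposition 2.2 with $q=3\rho_{i-1}+2\rho_i\le3\rho_i-1$. We obtain $L_i$ on $X_i$ with rate $3\rho_i$ and gap at least $\rho_i$. The total change of $F$ is at most

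$$\sum_{i\ge1}\big(\rho_{i-1}^{-1/200}+\rho_i^{-1}\big)\le0.1 .$$

Since $X_n\preceq\mathbf T^{40}\preceq\mathbf T^d$, Proposition 2.4 gives a drift with $\rho(b)\ge R$ and $F(L_b)\ge\frac34$. The norm $\|T^b_tg\|$ is nonincreasing, so

$$\frac34\le\int_0^\infty\lambda e^{-\lambda t}\frac{\|T_t^bg\|}{\|g\|}\,dt\le\lambda\tau+\frac{\|T^b_\tau g\|}{\|g\|}. \tag{2.4}$$

This is the second assertion.

For the third, let $v=\int_0^\infty T_t^bg\,dt$, so that $-L_bv=g$. From $(\lambda-L_b)^{-1}g=v-\lambda(\lambda-L_b)^{-1}v$ we get $2\|v\|\ge\frac3{4\lambda}\|g\|$. Hence

$$\langle v,g\rangle=\tfrac12\|\nabla v\|^2\ge2\pi^2\|v\|^2\ge\tau^2.\qquad\square$$

## 3. Spectrum

This section proves Propositions 2.1 and 2.2. We first find an invariant subspace that contains the slow part of a generator. We write $P_V$ for the orthogonal projection onto $V$, and $V^\perp=L^2_0\ominus V$.

**Lemma 3.1.** *Let $L$ be a generator of large rate $q$ on a space satisfying (2.1). There is a finite dimensional subspace $V\subset L^2_0\cap D(A)$, invariant under $L$ and under complex conjugation, such that*

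$$\|L|_V\|\le2q^2,\qquad \operatorname{Re}\langle Lf,f\rangle\le-\tfrac13q^2\|f\|^2\quad(f\in V^\perp\cap D(A)).$$

*Proof.* On $L^2_0$ write $L=-S+iH$, with $S\ge A$ and $H$ self-adjoint and $\|H\|\le q$.

Let $S'$ be any self-adjoint operator with trace class semigroup, and let $\|H'\|\le q$. The Dyson series and Hölder's inequality for Schatten norms give, for $0<t\le1/(4q)$,

$$\|e^{t(-S'+iH')}-e^{-tS'}\|_{\rm tr}\le(e^{tq}-1)\operatorname{tr}e^{-tS'}\le\tfrac12\operatorname{tr}e^{-tS'}. \tag{3.1}$$

In particular, $\operatorname{tr}e^{-tS'}\le2|\operatorname{tr}e^{t(-S'+iH')}|$.

We use two facts about a trace class operator [Si1]. The sum of the moduli of its eigenvalues is at most its trace norm (Weyl), and the sum of its eigenvalues is its trace (Lidskii).

Put $t=1/(4q)$. Let $z_j$ be the eigenvalues of $L$ on $L_0^2$, with algebraic multiplicity. By (2.1) and (3.1),

$$\sum_je^{t\operatorname{Re}z_j/2}\le Cq^{21}.$$

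Let $V$ be spanned by the generalized eigenvectors with $\operatorname{Re}z_j\ge-q^2$. Then $\dim V\le Cq^{21}e^{q/8}$. The compressions $S_V$ and $S_\perp$ of $S$ to $V$ and $V^\perp$ are self-adjoint, because $V$ is a finite dimensional subspace of $D(A)$.

Apply (3.1) to $-L|_V$. This gives

$$e^{t\|S_V\|}\le2|\operatorname{tr}e^{-tL|_V}|\le Cq^{21}e^{3q/8},$$

so $\|S_V\|\le\frac32q^2+Cq\log q$.

The compression of $L$ to $V^\perp$ has the remaining $z_j$ as its eigenvalues. Applying (3.1) to it gives

$$\operatorname{tr}e^{-tS_\perp}\le2\sum_{\operatorname{Re}z_j<-q^2}e^{t\operatorname{Re}z_j}\le Cq^{21}e^{-q/8},$$

so $S_\perp\ge\frac12q^2-Cq\log q$. Both assertions follow for large $q$. $\square$

Next we define the clock. Identify the circle with $[-\frac12,\frac12)$. Let $0<\delta\le\frac14$ and $a=1-\delta$. Let $m_1(f)$ and $m_2(f)$ be the averages of $f$ over $\{|x|\le a\delta\}$ and $\{|x|>a/2\}$. Put

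$$\Theta_0f(x)=a1_{\{|x|>\delta\}}f(ax),\qquad\Theta_1f(x)=a1_{\{|x|\le\delta\}}m_1(f)+\delta\, m_2(f).$$

We have $(\Theta_0+\Theta_1)1=1$. The three terms integrate to the integrals of $f$ over $\{a\delta<|x|\le a/2\}$, $\{|x|\le a\delta\}$ and $\{|x|>a/2\}$. Thus $\Theta_0+\Theta_1$ is doubly stochastic. Also $\|\Theta_11\|_1\le3\delta$.

**Lemma 3.2.** *Let $p\ge20D\delta^{-4}$ and $G_0=D\partial^2+p(\Theta_0-I)$. Every eigenvalue of $G_0$ has real part at most $-p/2$, and $\operatorname{gap}(G_0+p\Theta_1)\ge p/2$.*

*Proof.* Let $\Theta_2f=a1_{\{|x|>\delta\}}m_1(f)$. The function $(\Theta_1+\Theta_2)f$ is constant. So $G_0+p\Theta_1$ and $G_0-p\Theta_2$ induce the same operator modulo constants. It suffices to bound the eigenvalues of $G_0$ and of $G_0-p\Theta_2$.

Let $h(x)=2\delta^{-2}(|x|-a\delta)_+$, a Lipschitz function on the circle. For $|x|>\delta$ we have $h(x)-h(ax)\ge2$, so $\|e^{-h}\Theta_0e^h\|\le e^{-2}$. Since $\int_{|x|>\delta}e^{-2h}\le e^{-4}\delta^2/2$ and $h=0$ on $\{|x|\le a\delta\}$, we also have

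$$\|e^{-h}\Theta_2e^h\|\le a\,(e^{-4}\delta^2/2)^{1/2}(2a\delta)^{-1/2}\le e^{-2}.$$

Let $f$ be an eigenfunction of either operator, with eigenvalue $z$, and put $\phi=e^{-h}f$. Then $\operatorname{Re}\langle f'',e^{-2h}f\rangle=\|h'\phi\|^2-\|\phi'\|^2$. Pairing the eigenvalue equation with $e^{-2h}f$ gives

$$\operatorname{Re}z\le4D\delta^{-4}-p+2e^{-2}p\le-p/2.\qquad\square$$

**Proof of Proposition 2.1.** Put

$$q=3\rho,\qquad p=2\rho^{5/4},\qquad\delta=\rho^{-0.26},\qquad\sigma=\rho^{-1}(\log\rho)^2.$$

Then $20D\delta^{-4}\le20\rho^{1.24}\le p$, so Lemma 3.2 applies.

Take $V$ from Lemma 3.1. The real Schur decomposition gives subspaces $0=V_0\subset\dots\subset V_r=V$, invariant under $L$ and under conjugation, with $\dim V_j/V_{j-1}\le2$. Let $L_j$ be the compression of $L$ to $V_j\ominus V_{j-1}$. Let $N$ equal $e^{\sigma L_j}$ on each of these blocks, and zero on $V^\perp$ and on constants. The operator $N$ is real.

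Triangularizing each block gives $\|N\|\le(1+2q^2\sigma)e^{-\sigma\rho}$. For $v\in V$, (2.2) gives

$$\|v\|_\infty\le C\|(1-L)^{11}v\|\le Cq^{22}\|v\|.$$

Since $N=P_VNP_V$, it follows that $\|N\|_{1\to\infty}\le Cq^{44}\|N\|\le\sigma$ for large $\rho$. Hence $\sigma\Pi-N$ preserves positivity, and

$$Z=(1+\sigma)^{-1}(e^{\sigma L}-N+\sigma\Pi)$$

is doubly stochastic. By construction $ZV_j\subset V_{j-1}$.

Define $L^+$ by (2.3). The operator $I\otimes\Theta_0+Z\otimes\Theta_1$ is doubly stochastic, so $L^+$ is a generator of rate $q+p$.

The subspaces $1\otimes L^2$, $L^2_0\otimes L^2$ and $V_j\otimes L^2$ are invariant. We bound the eigenvalues on the resulting pieces.

- On $1\otimes L^2$ the operator is $G_0+p\Theta_1$, whose gap is at least $p/2$.
- On $(V_j/V_{j-1})\otimes L^2$ it is $L_j\otimes I+I\otimes G_0$. All eigenvalues have real part at most $-p/2$.
- On $(L^2_0/V)\otimes L^2$ the real parts are at most $-q^2/3$. This follows from Lemma 3.1, because $L^+-L\otimes I$ is dissipative.

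Thus $\operatorname{gap}L^+\ge p/2=\rho^{5/4}$.

Finally let $u=\lambda(\lambda-L)^{-1}g$. Then $\Pi u=0$, $\|u\|_\infty\le1$ and $\|Lu\|_\infty\le2\lambda$. Hence $\|Zu-u\|_\infty\le(2\lambda+2)\sigma\le3\lambda\sigma$. We have

$$(\lambda-L^+)(u\otimes1)=\lambda g\otimes1-p\,(Zu-u)\otimes\Theta_11 .$$

Since $\lambda(\lambda-L^+)^{-1}$ contracts $L^1$,

$$|F(L^+)-F(L)|\le18\sigma p\delta=36\rho^{-1/100}(\log\rho)^2\le\rho^{-1/200}.\qquad\square$$

The eigenvalues of these operators can be very sensitive to perturbation. For Proposition 2.2 we therefore transfer the subspace $V$ and restore its invariance exactly.

**Proof of Proposition 2.2.** Regard $L^2(X')$ as a subspace of $L^2(X\times\mathbf T_D)$, with conditional expectation $\mathbb E$. Write $L=-A+B$ and put $L'=-A_{X'}+\mathbb EB$. This is a generator of rate $q$ on $X'$.

For $1\le\mu\le q$ put $U_\mu=(\mu-L)^{-1}$, $U'_\mu=(\mu-L')^{-1}\mathbb E$ and $B_\mu=B+1-\mu$. The resolvent identities give

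$$U'_\mu-U_\mu=(I+U'_\mu B_\mu)\big[(1+A_{X'})^{-1}\mathbb E-(1+A)^{-1}\big](I+B_\mu U_\mu).$$

Therefore

$$\|U'_\mu-U_\mu\|\le Cq^{-52}. \tag{3.2}$$

Write $U=U_1$ and $U'=U_1'$. Take $V$ from Lemma 3.1 and define

$$W=(U')^{12}(1-L)^{12}:V\to L^2_0(X'),\qquad V'=WV.$$

Since $\|(1-L)|_V\|\le3q^2$, we have $\|Wv-v\|\le Cq^{-28}\|v\|$. On $V$,

$$WL-L'W=(U')^{11}(U-U')(1-L)^{13}.$$

By (2.2) on $X'$, we get $\|WL-L'W\|_{2\to\infty}\le Cq^{-26}$ and $\|W\|_{2\to\infty}\le Cq^{24}$. The second bound gives $\|P_{V'}\|_{1\to2}=\|P_{V'}\|_{2\to\infty}\le Cq^{24}$. So the real operator

$$E=(WL-L'W)W^{-1}P_{V'}$$

satisfies $\|E\|_{1\to\infty}\le1/q$, $E1=E^*1=0$ and $(L'+E)W=WL$. Consequently

$$L''=L'+E+q^{-1}(\Pi-I)$$

is a generator of rate $q+1/q$. The estimate for $F$ follows from $\|L''-L'\|\le2/q$ and from (3.2) with $\mu=\lambda$.

On $V'$, the operator $L'+E$ is similar to $L|_V$. Let $z$ be an eigenvalue of the operator induced on $L^2_0(X')/V'$. There is a unit vector $f\in L^2_0(X')$, orthogonal to $V'$, with $(L'+E)^*f=\bar zf$. Pairing with $f$ gives $|\operatorname{Im}z|\le q+1$ and $\operatorname{Re}z\le1$.

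Since $f\perp WV$, we have $\|P_Vf\|\le Cq^{-28}$. Lemma 3.1 and the invariance of $V$ give $\|U^*P_{V^\perp}\|=\|P_{V^\perp}U\|\le3q^{-2}$. Thus $\|(U')^*f\|\le4q^{-2}$. Now

$$f=(U')^*\big((1-\bar z)f+E^*f\big)$$

implies $1\le4q^{-2}|1-z|+q^{-1}$. Hence $|1-z|\ge q^2/5$, which forces $\operatorname{Re}z\le-q$.

On $L^2_0$ we have $L''=L'+E-q^{-1}$, so the bound on the gap follows. $\square$

## 4. State Spaces

This section proves Proposition 2.3. All measures on cubes, their boundaries and circles are normalized. The first lemma exchanges a solid cube for its surface and a small circle.

**Lemma 4.1.** *Let $Q\subset\mathbb R^3$ be a cube with side $s$ and center $c$. There is a locally Lipschitz, measure preserving map $\Psi:Q\setminus\{c\}\to\partial Q\times\mathbb R/s\mathbb Z$ such that $\Psi(z)=(z,0)$ on $\partial Q$ and*

$$\int|\nabla(f\circ\Psi)|^2\le C_0\int|\nabla f|^2$$

*for all Lipschitz $f$. The constant $C_0\ge1$ is absolute.*

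*Proof.* For $z\in\partial Q$ and $0<r\le1$ put $\Psi(c+r(z-c))=(z,u(r))$. Here $u(r)=\frac87s(1-r^3)$ on $[\frac12,1]$, and $u(r/2)=u(r)$. This function is continuous modulo $s$.

The shell $2^{-l-1}<r\le2^{-l}$ has measure $\frac78 8^{-l}$. On it, $\Psi$ carries normalized volume to the product measure and has derivative at most $C2^l$. The lemma follows from $\sum_l4^l8^{-l}<\infty$. $\square$

Fix a power of two $M\ge2C_0$. Put $s_i=1$ for $i\le0$. For $i\ge1$ let $s_i$ be the largest power of two not exceeding $\rho_i^{-200}$, and put

$$\vartheta_i=(2M)^{-i},\qquad\ell_i=\vartheta_is_{i-37}.$$

Put also $\ell_{-1}=\ell_0=1$. For large $\rho_0$, the ratio $\ell_a/s_j$ is an integer whenever $j\ge\max(a,1)$.

We define a measure on $\prod_{a=-1}^n\mathbb R/\ell_a\mathbb Z$ that is carried by finitely many two dimensional tori. Each word $\omega\in\{0,1,2\}^n$ determines an ordered pair of *free* coordinates. Start with the pair $(-1,0)$ and read the letters in order.

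- If $\omega_j=0$, freeze coordinate $j$ on the lattice $s_j\mathbb Z$.
- If $\omega_j=1$ or $2$, freeze the first or second member of the current pair, respectively, on $s_j\mathbb Z$. Coordinate $j$ takes its place.

Let $\mu_\omega$ be the product of Lebesgue measure in the two coordinates that are free at the end and the uniform lattice measures in the others. Let $\nabla_\omega$ be the gradient in these two coordinates. Let $j(\omega)$ be the position of the last nonzero letter, or $0$ if there is none. Put

$$p_j(1)=p_j(2)=\frac{\vartheta_j}3,\quad p_j(0)=1-\frac{2\vartheta_j}3,\quad p_\omega=\prod_jp_j(\omega_j),\quad w_\omega=(2-2^{-n})M^{j(\omega)}.$$

Note that $\prod_{j\ge1}p_j(0)\ge\frac34$. The space $K_n$ is defined by

$$m=\sum_\omega p_\omega\mu_\omega,\qquad\mathcal E(f)=\sum_\omega p_\omega w_\omega\int|\nabla_\omega f|^2d\mu_\omega .$$

On Lipschitz functions this form is a finite sum of Dirichlet integrals over flat tori. It is closable, and we take its closure.

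**Lemma 4.2.** *For every $n$, $K_n\preceq\mathbf T^{39}$.*

*Proof.* Let $Y_i=K_i\times\prod_{j=i-36}^i\mathbb R/s_j\mathbb Z$, where each of the 37 circles carries the form $M^i\int|f'|^2$. Then $Y_0=\mathbf T^{39}$ and $K_n\preceq Y_n$. It suffices to show $Y_i\preceq Y_{i-1}$.

Write $s=s_i$ and $\vartheta=\vartheta_i$. We leave the 36 common circles unchanged and construct

$$\Phi:K_{i-1}\times\mathbb R/s_{i-37}\mathbb Z\to K_i\times\mathbb R/s\mathbb Z .$$

Call the old circle variable $t$ and the new one $u$. Divide the old circle into $\ell_i/s$ intervals of length $s/\vartheta$. Split each interval into a long part of length $s/\vartheta-s$, followed by a short part of length $s$.

Let $\theta(t)\in\mathbb R/\ell_i\mathbb Z$ be continuous, with $\theta(0)=0$, constant on long parts and of slope one on short parts.

On a long part put $\Phi(x,t)=((x,\theta(t)),u(t))$, where $u(t)$ goes once around the new circle at constant speed, starting from $0$. This speed is at most one.

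Each torus in $K_{i-1}$ is a union of squares of the grid with mesh $s$. So on a short part, $(x,\theta(t))$ lies in a three dimensional cube of that grid. There we put $\Phi(x,t)=\Psi(x,\theta(t))$.

On common boundaries all the definitions give $((x,\theta(t)),0)$. Thus $\Phi$ is locally Lipschitz on the support of the measure, away from the finitely many cube centers. Points have zero capacity in dimension three, so $f\circ\Phi$ is in the form domain for every Lipschitz $f$.

Let $\omega$ have length $i-1$. The image of $\mu_\omega\otimes dt$ is

$$\Big[(1-\vartheta)\mu_{\omega0}+\frac\vartheta3(\mu_{\omega0}+\mu_{\omega1}+\mu_{\omega2})\Big]\otimes du .$$

Hence $\Phi$ preserves measure. Since $w_\omega\le2M^{i-1}$, Lemma 4.1 gives

$$\begin{aligned}
&\int\big(w_\omega|\nabla_\omega(f\circ\Phi)|^2+M^{i-1}|\partial_t(f\circ\Phi)|^2\big)\,d\mu_\omega\,dt\\
&\quad\le(1-\vartheta)\int\big(w_\omega|\nabla_{\omega0}f|^2+M^i|\partial_uf|^2\big)\,d\mu_{\omega0}\,du
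+\frac{\vartheta M^i}3\sum_{e=0}^2\int\big(|\nabla_{\omega e}f|^2+|\partial_uf|^2\big)\,d\mu_{\omega e}\,du\\
&\quad\le\sum_{e=0}^2p_i(e)\int\big(w_{\omega e}|\nabla_{\omega e}f|^2+M^i|\partial_uf|^2\big)\,d\mu_{\omega e}\,du .
\end{aligned}$$

For $e=1,2$ the last step uses $w_{\omega e}\ge M^i$. For $e=0$ it uses $\vartheta M^i=2^{-i}$, $w_{\omega0}\ge w_\omega+2^{-i}$ and $p_i(0)\ge\max(1-\vartheta,\frac13)$. Multiply by $p_\omega$, sum over $\omega$, and pass to the closure. $\square$

Now fix $n$. Let $X_n=\mathbf T\times K_n$, and let $g=\cos2\pi y$, where $y$ is the first variable. From here on, each $\mu_\omega$ includes the factor $dy$.

The translations $x_a\mapsto x_a+s_a$, for $1\le a\le n$, preserve the measure and the form. Let $X_i$ be the quotient of $X_n$ by the translations with $a>i$. We regard functions on $X_i$ as periodic functions on $X_n$. Then $X_i\preceq X_n\preceq\mathbf T^{40}$, and the assertions about $g$ in Proposition 2.3 hold.

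The part of $\mathcal E(f)$ that involves $\partial_if$ is $\int|\partial_if|^2d\nu_i$, where

$$\nu_i=\sum_{\omega:\ i\text{ is free}}p_\omega w_\omega\mu_\omega .$$

This measure is invariant under all translations of $x_i$. Its mass $\kappa_i$ satisfies

$$2^{-i-1}\le\kappa_i\le2. \tag{4.1}$$

For the lower bound, keep only the words with $j(\omega)=i$. For the upper bound, use $\sum_{j\ge1}\frac23\vartheta_j\cdot2M^j=\frac43$.

The next lemma says that $x_i$ has an almost constant effective diffusivity.

**Lemma 4.3.** *For $1\le i\le n$ and $f\in D(\mathcal E)$,*

$$\Big|\int|f|^2d\nu_i-\kappa_i\|f\|^2\Big|\le s_i^{4/5}\big(\mathcal E(f)+\|f\|^2\big).$$

*Proof.* We may assume that $f$ is Lipschitz. Put $\phi=|f|^2$. Since $w_\omega\ge1$,

$$\mathcal G:=\sum_\omega p_\omega\int|\nabla_\omega\phi|\,d\mu_\omega\le\mathcal E(f)+\|f\|^2.$$

Let $\omega^j$ be the word $\omega$ with all letters after the $j$th replaced by $0$. For large $\rho_0$, both $\omega^j$ and $\omega^{j-1}$ have probability at least

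$$\tfrac34\prod_{l\le j}(\vartheta_l/3)\ge s_j^{1/10}.$$

This holds for all $j\ge1$, because $\log(1/s_j)\ge200(5/4)^j\log\rho_0$.

Suppose $\omega_j\ne0$. The measures of these two words differ in just two coordinates. In each measure, one of the two is free and the other is frozen on $s_j\mathbb Z$. Compare both measures with the one in which both coordinates are frozen on $s_j\mathbb Z$. On a circle, the average of a function differs from its lattice average by at most $s_j$ times the average modulus of its derivative. Therefore

$$|\mu_{\omega^j}(\phi)-\mu_{\omega^{j-1}}(\phi)|\le s_j^{9/10}\mathcal G .$$

Summing over $j\ge i$ gives $|\mu_\omega(\phi)-\mu_{\omega^{i-1}}(\phi)|\le2s_i^{9/10}\mathcal G$.

The factor $w_\omega1_{\{i\text{ is free}\}}$ depends only on $\omega_i,\dots,\omega_n$. So the first $i-1$ letters have the same distribution in the two mixtures $m$ and $\nu_i/\kappa_i$. Hence $|\nu_i(\phi)-\kappa_im(\phi)|\le8s_i^{9/10}\mathcal G$. $\square$

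**Proof of Proposition 2.3.** Write $s,\ell,\kappa$ for $s_i,\ell_i,\kappa_i$. The circle $\mathbb R/\ell\mathbb Z$ with the form $\kappa\int|f'|^2$ is isomorphic to $\mathbf T_{D_i}$, where $D_i=\kappa/\ell^2$.

By (4.1), $D_i\ge1$. Since $400\,(4/5)^{36}<1/7$, we have $s_{i-37}^{-2}\le4\rho_{i-1}^{1/7}$. Therefore

$$D_i\le8(2M)^{2i}\rho_{i-1}^{1/7}\le\rho_{i-1}^{1/5}.$$

This is the estimate for which we need 37 spare circles.

For $f\in L^2(X_i)$ put $(\iota f)(x,t)=f(x+r\mathbf e_i)$, where $r\in s\mathbb Z/\ell\mathbb Z$ is the lattice point nearest to $t-x_i$. This function is $s$-periodic in $x_i$. For fixed $x$, the point $r$ is uniformly distributed. So $\iota$ comes from a measure preserving map $X_{i-1}\times\mathbb R/\ell\mathbb Z\to X_i$, and $\iota g=g$.

Let $\xi$ run over $(2\pi/\ell)\mathbb Z$, and let $e_\xi$ be the character of $\mathbb R/\ell\mathbb Z$ with frequency $\xi$. The eigenspaces of translation by $s$ give the decomposition

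$$L^2(X_i)=\bigoplus_{-\pi/s<\xi\le\pi/s}L^2(X_{i-1})\,e_\xi(x_i),$$

and this decomposition reduces $A$. On the product space, the function $f\otimes e_\xi$ has energy $\mathcal E(f)+\kappa\xi^2\|f\|^2$. We compare this with $\mathcal E(fe_\xi)$.

Expand $f\in D(\mathcal E_{X_{i-1}})$ in a Fourier series in $x_i$, in $L^2(\nu_i)$. Its frequencies $\zeta$ lie in $(2\pi/s)\mathbb Z$. Let $c_\zeta$ be the squared norms of the components. Multiplication by $e_\xi$ changes one term of the energy, from $\sum\zeta^2c_\zeta$ to $\sum(\zeta+\xi)^2c_\zeta$.

Put $\Xi=s^{-1/5}$. First let $|\xi|\le\Xi$. From $2|\zeta|\le s\zeta^2$ and Lemma 4.3,

$$\big|\mathcal E(fe_\xi)-\mathcal E(f)-\kappa\xi^2\|f\|^2\big|\le2s^{2/5}\big(\mathcal E(f)+\|f\|^2\big).$$

So, on these modes, the two resolvents differ by at most $Cs^{2/5}$ under the unitary map $fe_\xi\mapsto f\otimes e_\xi$. Also $\|\iota(fe_\xi)-f\otimes e_\xi\|\le\Xi s\|f\|$, and there are at most $\Xi$ such modes. Hence on their sum $\iota$ differs from this unitary map by at most $\Xi^{3/2}s=s^{7/10}$.

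Next let $\Xi<|\xi|\le\pi/s$. Then $(\zeta+\xi)^2\ge\frac18(\zeta^2+\Xi^2)$. Since $\Xi^2s^{4/5}\le1$, Lemma 4.3 gives

$$\mathcal E(fe_\xi)\ge\tfrac18\Big(\mathcal E(f)+\Xi^2\int|f|^2d\nu_i\Big)\ge\tfrac18(\kappa\Xi^2-1)\|f\|^2 .$$

On the product space, every mode with $|\xi|>\Xi$ has energy at least $\kappa\Xi^2\|f\|^2$. So both resolvents have norm at most $8s^{2/5}/\kappa$ on the remaining modes.

The total error is at most $C2^is^{2/5}\le s^{1/3}\le\rho_i^{-60}$. None of the conditions on $\rho_0$ depends on $n$. $\square$

## 5. Drifts

It remains to replace the jumps by a drift.

**Lemma 5.1.** *Let $d\ge3$ and $L=\frac12\Delta+q(P-I)$ on $\mathbf T^d$, with $P$ doubly stochastic. There are drifts $b_k$ such that $\|T_t^{b_k}-e^{tL}\|\to0$ for every $t>0$.*

*Proof.* Let $\mathcal R$ be the norm closure of the set of all resolvents $(1-L_b)^{-1}$. These resolvents and their adjoints map the unit ball of $L^2$ into a fixed ball of $H^1$. So $\mathcal R$ is compact. In Steps 1 and 2 it therefore suffices to identify subsequential limits on a fixed smooth real $f$ with $|f|\le1$.

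*Step 1: separated departure and arrival sets.* Let $J(x,y)\ge0$ be smooth. Suppose that $\alpha(x)=\int J(x,y)\,dy$ and $\alpha^*(y)=\int J(x,y)\,dx$ have disjoint supports. Put $\beta=\nabla\Delta^{-1}(\alpha^*-\alpha)$ and

$$\mathcal L_Ju=\tfrac12\Delta u+\beta\cdot\nabla u+\int J(x,y)(u(y)-u(x))\,dy .$$

For real $u$ we have $-\langle \mathcal L_Ju,u\rangle=\frac12\|\nabla u\|^2+\frac12\iint J\,(u(x)-u(y))^2$. So $1-\mathcal L_J$ is invertible. We show that its inverse is in $\mathcal R$.

Approximate $J\,dx\,dy$ weakly, as $k\to\infty$, by finite sums $\sum_ea_e\delta_{(x_e,y_e)}$. Take $a_e>0$, $x_e\in\operatorname{supp}\alpha$ and $y_e\in\operatorname{supp}\alpha^*$, with all points distinct. Since $d\ge3$, we can join $x_e$ to $y_e$ by disjoint smooth embedded arcs $\gamma_e$.

Let $[\gamma_e]$ be the vector measure of integration along $\gamma_e$. Its divergence is $\delta_{x_e}-\delta_{y_e}$. Put $\beta_k=\nabla\Delta^{-1}\sum_ea_e(\delta_{y_e}-\delta_{x_e})$. This field is smooth away from the endpoints. Since $\nabla\Delta^{-1}$ has an integrable convolution kernel, $\beta_k\to\beta$ in $L^1$. For an even mollifier $\eta_\varepsilon\ge0$, the field

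$$b_{k,\varepsilon}=\Big(\beta_k+\sum_ea_e[\gamma_e]\Big)*\eta_\varepsilon$$

is a drift.

For a vector field $v$, define

$$\begin{aligned}
I_1(u,v;\phi)&=\int\big(\tfrac12\nabla u\cdot\nabla\phi+u\,v\cdot\nabla\phi+(u-f)\phi\big),\\
I_2(u,v;\phi)&=\int\big(|\nabla u|^2\phi+u\nabla u\cdot\nabla\phi+u^2v\cdot\nabla\phi+2u(u-f)\phi\big).
\end{aligned}$$

For smooth $v,\phi$ and bounded $u\in H^1$,

$$I_1(u,v;2u\phi)=I_2(u,v;\phi)-\int u^2\phi\operatorname{div}v. \tag{5.1}$$

The function $u_{k,\varepsilon}=(1-L_{b_{k,\varepsilon}})^{-1}f$ satisfies $|u_{k,\varepsilon}|\le1$ and $\|\nabla u_{k,\varepsilon}\|^2\le2$. With $v=b_{k,\varepsilon}$, it makes both $I_1$ and $I_2$ vanish.

Let $\varepsilon\to0$ along a subsequence. Then $u_{k,\varepsilon}\to u_k$ weakly in $H^1$ and almost everywhere. Along $\gamma_e$, the functions $u_{k,\varepsilon}*\eta_\varepsilon$ and $u_{k,\varepsilon}^2*\eta_\varepsilon$ have weak-$*$ limits $w_e$ and $z_e$. By convexity $z_e\ge w_e^2$. We obtain

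$$I_1(u_k,\beta_k;\phi)+\sum_ea_e\int_{\gamma_e}w_e\,d\phi=0, \tag{5.2}$$

$$I_2(u_k,\beta_k;\phi)+\sum_ea_e\int_{\gamma_e}z_e\,d\phi\le0\qquad(\phi\ge0). \tag{5.3}$$

In the line integrals we may replace $\phi$ by any smooth $\tilde\phi$ that agrees with $\phi$ near the endpoints, with $\tilde\phi\ge0$ in (5.3). Indeed, the arcs have zero capacity. So there are smooth $0\le\chi_j\le1$, equal to one on the arcs, that tend to zero in $H^1$ and almost everywhere. Test with $\phi+\chi_j(\tilde\phi-\phi)$. The volume terms converge, because $\beta_k$ is bounded on the support of $\tilde\phi-\phi$.

Taking $\phi=0$ in (5.2) now shows that each $w_e$ is constant.

Fix a smooth $\chi\ge0$ equal to $0$ near $\operatorname{supp}\alpha$ and to $1$ near $\operatorname{supp}\alpha^*$. In (5.3) take $\phi=\chi$, and take $\tilde\phi$ nondecreasing along every arc. This gives

$$I_2(u_k,\beta_k;\chi)+\sum_ea_ew_e^2\le0 .$$

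Let $k\to\infty$ along a subsequence. Then $u_k\to u$ weakly in $H^1$ and almost everywhere. The measures $\sum_ea_ew_e\delta_{(x_e,y_e)}$ converge weakly to $w(x,y)J\,dx\,dy$, with $|w|\le1$. By lower semicontinuity,

$$I_1(u,\beta;\phi)+\iint w\,(\phi(y)-\phi(x))\,J=0,\qquad I_2(u,\beta;\chi)+\iint w^2J\le0. \tag{5.4}$$

The equality extends to $\phi\in H^1$. Put $\phi=2u\chi$, use (5.1) and $\chi\operatorname{div}\beta=\alpha^*$, and subtract the equality from the inequality. We find

$$\iint(w(x,y)-u(y))^2J(x,y)\,dx\,dy\le0 .$$

Hence $w(x,y)=u(y)$ almost everywhere on $\{J>0\}$. The equality in (5.4) is now the weak form of $(1-\mathcal L_J)u=f$.

*Step 2: general jumps.* Suppose first that $qP$ has a smooth kernel $J$. Let $a\ge0$ be a smooth function on the circle, with mean one and support in $(0,\frac12)$. Step 1 applies to

$$J_k(x,y)=a(kx_1)\,J(x,y)\,a(ky_1+\tfrac12).$$

These kernels are uniformly bounded and converge weakly to $J$. Both of their marginals converge weakly to $q$, so the associated fields $\beta$ tend to zero in $L^2$. The functions $(1-\mathcal L_{J_k})^{-1}f$ are bounded in $H^1$, and passing to the limit in the weak equation identifies their limit as $(1-L)^{-1}f$. So $(1-L)^{-1}\in\mathcal R$.

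A general $P$ is the strong limit of the doubly stochastic operators $e^{\varepsilon\Delta}Pe^{\varepsilon\Delta}$, which have smooth kernels. Thus $(1-L)^{-1}\in\mathcal R$ in all cases.

*Step 3: semigroups.* Choose drifts $b_k$ whose resolvents converge in norm to $(1-L)^{-1}$. By the Trotter–Kato theorem, the semigroups and their adjoints converge strongly. Since $e^{tL}$ is compact, it remains to show that $T_t^{b_k}f_k\to0$ whenever $\|f_k\|\le1$ and $f_k\to0$ weakly.

Strong convergence of the adjoints gives $T_s^{b_k}f_k\to0$ weakly for each $s$. Let $\Pi_\Lambda$ be the spectral projection of $-\Delta$ on $[0,\Lambda]$. Since $\int_0^t\|\nabla T_s^{b_k}f_k\|^2ds\le1$,

$$t\|T_t^{b_k}f_k\|^2\le\int_0^t\|\Pi_\Lambda T_s^{b_k}f_k\|^2ds+\Lambda^{-1}.$$

Let $k\to\infty$ and then $\Lambda\to\infty$. $\square$

**Proof of Proposition 2.4.** Let $\iota f=f\circ\Phi$, and put

$$\mathcal E^\flat(f)=\mathcal E(f)-\tfrac12\|\nabla\iota f\|^2 .$$

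This form is closed, since $\frac12\mathcal E\le\mathcal E^\flat\le\mathcal E$. Let $\phi\in C^1$ with $|\phi'|\le1$, and let $\psi'=(1-\phi'^2)^{1/2}$. The chain rule gives

$$\mathcal E^\flat(f)-\mathcal E^\flat(\phi(f))=\mathcal E^\flat(\psi(f))\ge0.$$

So $\mathcal E^\flat$ is a Dirichlet form with $\mathcal E^\flat(1)=0$. If $A^\flat$ is its operator, then $P_r=\iota\,r(r+A^\flat)^{-1}\iota^*$ is symmetric and doubly stochastic.

As $r\to\infty$, the forms of $A_r=-\frac12\Delta+r(I-P_r)$ increase. Their limit is $\mathcal E(f)$ at $\iota f$, for $f\in D(\mathcal E)$, and is infinite elsewhere.

For increasing closed nonnegative forms, the resolvents converge strongly to the resolvent of the limit form, extended by zero on the orthogonal complement of its domain [Si2]. Here the convergence is in norm, by the uniform $H^1$ bound. Hence $e^{-tA_r}\to\iota e^{-tA}\iota^*$ in norm for $t>0$.

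Write $L=-A+q(P-I)$ and put $L_r=-A_r+q(\iota P\iota^*-I)$. Dominated convergence in the Dyson series gives $e^{tL_r}\to\iota e^{tL}\iota^*$ in norm for $t>0$. Lemma 5.1 applies to each $L_r$.

For each of these compact semigroups, the spectral radius on $L^2_0$ at time one is $e^{-\operatorname{gap}}$. The spectral radius is upper semicontinuous in norm. The quantity $F$ is a Laplace transform of the semigroup, so it converges in both approximations. Choosing first $r$ and then the drift proves the proposition. $\square$

## 6. Examples

**Example 1 (proof of Theorem 1.3).** In dimension $3\le d<40$ we use each coordinate as a clock only once. Put $\rho_0=(2R)^{(4/5)^{d-1}}$ and $\lambda=10\rho_0$. Start on the circle with $L_0=\partial^2+\rho_0(\Pi-I)$, and apply Proposition 2.1 $d-1$ times with $D=1$.

We obtain a generator on $\mathbf T^d$ with gap at least $2R$ and $F\ge0.8$. Proposition 2.4 and (2.4) give a drift with $\rho(b)\ge R$ and

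$$t_{\rm rel}(b)\ge\frac1{40\rho_0}\ge\frac1{80}R^{-(4/5)^{d-1}}.\qquad\square$$

**Example 2.** Let $d\ge40$, and let $b_k$ be the drift constructed for Theorem 1.1 with $R=k$. By compactness, a subsequence of the operators $(\lambda-L_{b_k})^{-1}$ converges in norm on $L^2_0$. The limit is compact, and it is nonzero because $F(L_{b_k})\ge\frac34$.

The spectral radii are at most $1/(\lambda+k)$. A nonzero eigenvalue of a compact operator persists under small perturbations, so the limit has none. Thus resolvents of (1.1) can converge to a nonzero quasinilpotent operator. For a fixed drift with growing amplitude, the limit resolvent found in [S] is self-adjoint.

## 7. Concluding Remark

We leave the following questions.

- What is the smallest dimension in which Theorem 1.1 holds? The number 40 comes from the losses in Propositions 2.1–2.3, and we have not optimized it.
- How large must the drift be in terms of $R$? The compactness arguments of Section 5 give no bound.
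- For a fixed drift, what is the best growth in $c$ of the constant in (1.4) along the family $cb$?

## References

[Br] M. Briane, Homogenization with an oscillating drift: from $L^2$-bounded to unbounded drifts, 2D compactness results, and 3D nonlocal effects, *Ann. Mat. Pura Appl.* 192 (2013).

[CS] M. Camar-Eddine and P. Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence, *Math. Models Methods Appl. Sci.* 12 (2002).

[Ch] S. Chatterjee, Spectral gap of nonreversible Markov chains, *Ann. Appl. Probab.* 35 (2025).

[CKRZ] P. Constantin, A. Kiselev, L. Ryzhik and A. Zlatoš, Diffusion and mixing in fluid flow, *Ann. of Math.* 168 (2008).

[EL] A. Eberle and F. Lörler, Relaxation times of non-reversible Markov processes, arXiv:2607.10801.

[FMO] D. Faraco, C. Mora-Corral and M. Oliva, Sobolev homeomorphisms with gradients of low rank via laminates, *Adv. Calc. Var.* 11 (2018).

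[FHPS] B. Franke, C.-R. Hwang, H.-M. Pai and S.-J. Sheu, The behavior of the spectral gap under growing drift, *Trans. Amer. Math. Soc.* 362 (2010).

[LNP] T. Lelièvre, F. Nier and G. A. Pavliotis, Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion, arXiv:1212.0876.

[LPW] D. A. Levin, Y. Peres and E. L. Wilmer, *Markov Chains and Mixing Times*, AMS, 2009.

[LM] Z. Liu and J. Malý, A strictly convex Sobolev function with null Hessian minors, *Calc. Var. Partial Differential Equations* 55 (2016).

[MS] J. C. Mehta and L. J. Schulman, Edge expansion and spectral gap of nonnegative matrices, arXiv:1909.12497.

[R] K. Rowan, Superexponential dissipation enhancement on $\mathbb T^d$, arXiv:2509.02081.

[S] S.-J. Sheu, On the convergence rates to the equilibrium for the Brownian motion with divergence free drifts, lecture, Fifth Workshop on Markov Processes and Related Topics, Beijing, 2007.

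[Si1] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS, 2005.

[Si2] B. Simon, A canonical decomposition for quadratic forms with applications to monotone convergence theorems, *J. Funct. Anal.* 28 (1978).

[SW] A.-S. Sznitman and K. Widmayer, On large drift enhancement for the relaxation time of averages, arXiv:2610.12425.

[W] D. Wei, Diffusion and mixing in fluid flow via the resolvent estimate, arXiv:1811.11904.
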